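# A Counting Proof of the Robustness Criterion for MAP Inference in Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a simpler proof of a theorem of De Bock, de Campos and Antonucci on the sensitivity of MAP inference. The theorem concerns graphical models with finitely many states, whose nonnegative factors vary independently in compact sets, with every choice normalisable. It decides whether a MAP configuration stays the unique optimum under all these choices, using a local positivity test and one second best MAP problem. We keep the factorwise maximisation of the original proof and replace the argument around it by a count of the configurations that can match or beat the given one. No preliminary theorem is needed, nor any compactness of the set of joint distributions, and ties require no separate attention.

## 1 Introduction

A *probabilistic graphical model* (PGM) describes a joint distribution as a normalised product of local factors. *Maximum a posteriori* (MAP) inference asks for its most probable configuration. The factors are seldom known exactly, and *sensitivity analysis* (SA) asks whether the answer survives errors in them.

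Earlier work can be divided according to how much of the model may change. In *local* SA, one parameter moves, together with those tied to it by normalisation. Chan and Darwiche [1] solved this problem for MAP inference in Bayesian networks. In *global* SA, all the factors move at once. De Bock, de Campos and Antonucci [2, Theorem 2] gave an exact criterion for this case, and that criterion is our subject.

Related tests exist for other models. Mattei et al. [5] study MAP robustness in credal sentential decision diagrams through a maximal ratio of probabilities. Detavernier and De Bock [3] treat naive Bayes classifiers and generative forests through a minimal difference of probabilities, building on the naive credal classifier of Zaffalon [7]. For general products of factors, the only proof we know is the one in the supplementary material of [2].

That proof maximises over the configurations other than the given one, and must then relate this maximum to a second best configuration. We include the given configuration and count instead. The example from [2] shows why this helps.

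**Example 1.** *Take Boolean variables $X_1,X_2$ with $P(x_1)=.45$, $P(x_2|x_1)=.2$ and $P(x_2|\neg x_1)=.9$, and let each of these numbers move by at most $\epsilon$. The unperturbed MAP configuration is $\tilde{\mathbf x}=(\neg x_1,x_2)$. The largest possible values of $P'(\mathbf x)/P'(\tilde{\mathbf x})$ over the perturbed models $P'$ are, to two decimals:*

| $\epsilon$ | $\tilde{\mathbf x}$ | $(x_1,\neg x_2)$ | $(x_1,x_2)$ | $(\neg x_1,\neg x_2)$ |
|---|---|---|---|---|
| .04 | 1 | .94 | .27 | .16 |
| .05 | 1 | 1 | .29 | .18 |
| .06 | 1 | 1.07 | .32 | .19 |

*The second largest entry belongs to a competitor in the first row, is tied in the second, and belongs to $\tilde{\mathbf x}$ itself in the third. These cases need not be distinguished. Robustness means that only one entry of the row reaches $1$, and the second largest entry tells us whether this is so.*

Section 2 fixes the terminology. Section 3 states the theorem and gives the whole proof. Section 4 records what else the argument yields, Section 5 compares it with the original, and Section 6 concludes.

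## 2 MAP Instantiations and their Rivals

Let $\mathbf X$ take values, called *instantiations*, in a finite set $\mathrm{Val}(\mathbf X)$ of size $N\ge2$.[^1] A *MAP instantiation* for a mass function $P$ is a maximiser of $P$. Following [2], $\mathbf x^{(2)}$ is a *second best MAP instantiation* if it maximises $P$ on $\mathrm{Val}(\mathbf X)\setminus\{\mathbf x^{(1)}\}$ for some MAP instantiation $\mathbf x^{(1)}$. Equivalently, it comes second in some *ranking* $\mathbf x^{(1)},\dots,\mathbf x^{(N)}$, that is, a list of all instantiations in order of nonincreasing probability.

Fix an instantiation $\tilde{\mathbf x}$ and a nonempty set $\mathcal P$ of mass functions. We call $\mathbf x$ a *rival* if
$$P'(\mathbf x)\ge P'(\tilde{\mathbf x})\quad\text{for some }P'\in\mathcal P. \tag{1}$$
We allow $\mathbf x=\tilde{\mathbf x}$. In the language of imprecise probability [6, 7], the rivals are the instantiations that $\tilde{\mathbf x}$ does not dominate.

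## 3 PGMs and the Robustness Criterion

### 3.1 Families of PGMs

Let $\mathbf X=(X_1,\dots,X_n)$ consist of variables with finite domains, and let $I_1,\dots,I_m$ be nonempty index sets covering $[n]:=\{1,\dots,n\}$. A *nonnegative factor* over $\mathbf X_{I_k}$ is a map $\phi_k:\mathrm{Val}(\mathbf X_{I_k})\to[0,\infty)$. We abbreviate $\phi_k(\mathbf x_{I_k})$ to $\phi_k(\mathbf x)$. A collection $\Phi=\{\phi_1,\dots,\phi_m\}$ is a *PGM* if $Z_\Phi:=\sum_{\mathbf x}\prod_k\phi_k(\mathbf x)$ is positive. Its mass function is then
$$P_\Phi(\mathbf x):=\frac1{Z_\Phi}\prod_{k=1}^m\phi_k(\mathbf x).$$

Now let $\psi_k$ be a set of nonnegative factors over $\mathbf X_{I_k}$, for each $k\in[m]$. The elements of $\Psi:=\psi_1\times\dots\times\psi_m$ are called *selections*. If they are all PGMs, we call $\Psi$ a *family of PGMs* and put $\mathcal P_\Psi:=\{P_{\Phi'}:\Phi'\in\Psi\}$.

### 3.2 Deciding Robustness by Counting Rivals

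The following is Theorem 2 of [2], with the same hypotheses and conclusion.

**Theorem 1** (De Bock, de Campos and Antonucci). *Let $\Psi=\psi_1\times\dots\times\psi_m$ be a family of PGMs in which every $\psi_k$ is compact. Let $\tilde{\mathbf x}$ be a MAP instantiation for $P_\Phi$, where $\Phi\in\Psi$. Put*
$$\alpha_k:=\min_{\phi'_k\in\psi_k}\phi'_k(\tilde{\mathbf x})\qquad\text{and, if }\alpha_k>0,\qquad\beta_k(\mathbf x):=\max_{\phi'_k\in\psi_k}\frac{\phi'_k(\mathbf x)}{\phi'_k(\tilde{\mathbf x})}. \tag{2}$$
*Then every $P'\in\mathcal P_\Psi$ has $\tilde{\mathbf x}$ as its unique MAP instantiation if and only if*
$$\alpha_k>0\text{ for all }k\in[m]\qquad\text{and}\qquad\prod_{k=1}^m\beta_k(\mathbf x^{(2)})<1. \tag{RMAP}$$
*Here $\mathbf x^{(2)}$ is any second best MAP instantiation for the PGM $\tilde\Phi:=\{\beta_1,\dots,\beta_m\}$, and the second condition is read only when the first holds.*

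The statement is well posed. The extrema in (2) are those of continuous functions on nonempty compact sets. When all $\alpha_k>0$, each $\beta_k$ is a nonnegative factor over $\mathbf X_{I_k}$ with $\beta_k(\tilde{\mathbf x})=1$. So $\tilde\Phi$ is a PGM, and its mass function is proportional to $B:=\prod_k\beta_k$.

*Proof.* By (1), $\tilde{\mathbf x}$ is a rival, and it is the unique MAP instantiation for every $P'\in\mathcal P_\Psi$ exactly when there is no other.

If some $\alpha_k=0$, then some selection gives $\tilde{\mathbf x}$ probability zero. Every instantiation is then a rival, and both sides of the equivalence are false.

Otherwise, for every instantiation $\mathbf x$ and every selection $\Phi'$,
$$\frac{P_{\Phi'}(\mathbf x)}{P_{\Phi'}(\tilde{\mathbf x})}=\prod_{k=1}^m\frac{\phi'_k(\mathbf x)}{\phi'_k(\tilde{\mathbf x})}\le B(\mathbf x), \tag{3}$$
with equality when each $\phi'_k$ attains $\beta_k(\mathbf x)$. So the rivals are the $\mathbf x$ with $B(\mathbf x)\ge1$, and they come first in every ranking for $P_{\tilde\Phi}$. Hence there is just one rival if and only if the second entry $\mathbf x^{(2)}$ is not a rival, that is, $B(\mathbf x^{(2)})<1$. $\square$

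## 4 Consequences for Global SA

The proof uses compactness only through the existence of the extrema in (2). Theorem 1 therefore holds for any nonempty family of PGMs in which they are attained, and for any instantiation $\tilde{\mathbf x}$. In this generality $\mathcal P_\Psi$ need not be compact. An example is a Boolean variable with the single set of factors $\{(1,t):0<t\le\frac12\}$, where $\tilde{\mathbf x}$ is the first state.

The argument also says something when robustness fails. Let $\mathrm{Val}^*(\mathbf X)$ be the set of instantiations that are MAP for at least one member of $\mathcal P_\Psi$, known as the *E-admissible* ones [2, 4]. The following corollary is proved in the supplementary material below.

**Corollary 1.** *In the setting of Theorem 1, suppose that all $\alpha_k>0$, and let $\mathbf x^{(1)},\dots,\mathbf x^{(N)}$ be a ranking for $P_{\tilde\Phi}$.*

*(i) For $1\le r<N$, there are at most $r$ rivals, counting $\tilde{\mathbf x}$, if and only if $B(\mathbf x^{(r+1)})<1$.*

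*(ii) $\arg\max_{\mathbf x}B(\mathbf x)\subseteq\mathrm{Val}^*(\mathbf X)\subseteq\{\mathbf x:B(\mathbf x)\ge1\}$.*

Part (i) explains why the *second* best instantiation appears in (RMAP): robustness is the case $r=1$.

## 5 Comparison with the Original Proof

The proof in [2] has five steps.

1. A preliminary theorem characterises robustness for a compact set of mass functions, through a minimum probability and a double maximum of ratios.
2. Compactness is transferred from the sets $\psi_k$ to $\mathcal P_\Psi$, so that this theorem applies.
3. A chain of six equivalences translates positivity of the minimum probability into positivity of the $\alpha_k$.
4. The ratio $P'(\mathbf x)/P'(\tilde{\mathbf x})$ is maximised one factor at a time.
5. Two implications relate $\max_{\mathbf x\ne\tilde{\mathbf x}}B(\mathbf x)<1$ to $B(\mathbf x^{(2)})<1$. Each first shows that $\tilde{\mathbf x}$ is the best instantiation $\mathbf x^{(1)}$ accompanying $\mathbf x^{(2)}$.

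Step 4 is our Eq. (3). We take this idea from [2], and a similar separate optimisation of local terms underlies the dominance test of [7].

Steps 1 and 2 disappear. They turn a family of strict inequalities into a strict bound on an extremum over $\mathcal P_\Psi$, and the later test in [3, Theorem 1] uses compactness for the same purpose. A rival needs only one witnessing selection, which (3) supplies. Step 3 shrinks to the remark that a zero factor makes every instantiation a rival. Step 5 is replaced by the count, which never has to locate $\tilde{\mathbf x}$ in the ranking and gives both directions at once.

## 6 Conclusions

For a family of PGMs with compact sets of factors, robustness of a MAP instantiation means that it has no rival but itself. Either a factor can vanish at that instantiation and everything is a rival, or the rivals head the ranking of a single auxiliary PGM. This proves the criterion of [2] in full. The criterion and its algorithmic use belong to [2], and our contribution is the shorter argument.

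[^1]: The statement in [2] presupposes $N\ge2$, since it refers to a second best instantiation. For $N=1$, the only instantiation is trivially the unique MAP instantiation of every model.

## Supplementary Material

### Proof of Corollary 1

*Proof.* By the proof of Theorem 1, the rivals are the $\mathbf x$ with $B(\mathbf x)\ge1$, and they form an initial segment of the ranking. This segment has length at most $r$ exactly when it omits $\mathbf x^{(r+1)}$, which proves (i).

For (ii), a MAP instantiation for any $P'\in\mathcal P_\Psi$ satisfies (1) and is therefore a rival. This gives the second inclusion. For the first, let $\mathbf y$ maximise $B$, and choose a selection $\Phi'$ that gives equality in (3) at $\mathbf y$. For every $\mathbf x$,
$$\frac{P_{\Phi'}(\mathbf x)}{P_{\Phi'}(\tilde{\mathbf x})}\le B(\mathbf x)\le B(\mathbf y)=\frac{P_{\Phi'}(\mathbf y)}{P_{\Phi'}(\tilde{\mathbf x})},$$
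so $\mathbf y$ is a MAP instantiation for $P_{\Phi'}$. $\square$
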